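\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}

\title{On Boundary Exact Controllability of Multi-Dimensional Wave Equations
with Interior Damage of Small Total Degree, and Its Failure along Smooth Cracks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $y_{tt}=\dv(a\nabla y)$ in a smooth bounded domain of $\R^n$,
$n\ge2$, with a coefficient that vanishes in the interior. Suppose that a smooth
positive coefficient satisfies the geometric control condition, with rays having
finite order of contact with the boundary. Multiply it, away from the boundary, by
the exponential of the logarithmic potential of a nonnegative measure of small
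mass. We prove that exact controllability persists, from the same part of the
boundary and in the same time. The cost is uniform over all such measures on a
fixed compact set. In particular, infinitely many degenerate points are allowed,
and every compact set of zero logarithmic capacity occurs as the damage zone. In
the opposite direction, a continuous coefficient that vanishes on a piece of a
smooth curve or surface, as a function of the distance to it, is never exactly
controllable from the boundary, however weak the degeneration.
\end{abstract}

\begin{keywords}
Degenerate wave equation, interior damage, exact controllability, geometric
control condition, logarithmic potential.
\end{keywords}

\begin{AMS}
35L80, 93B05, 93B07, 35A27.
\end{AMS}

\section{Introduction}

The subject of this paper is the boundary control of an elastic body whose
stiffness vanishes on an interior damage zone. Let $\Omega\subset\R^n$, $n\ge 2$,
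be a smooth bounded domain, let $\Gamma\subset\partial\Omega$ be open, and let
$T>0$. Fix a compact set $K\subset\Omega$ and a function
$\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $K$. We consider weights
\begin{equation}\label{weight}
a=a_0e^{2\varphi},\qquad \varphi=\zeta\,(w+b),\qquad
w(x)=\int_K\log|x-z|\,d\mu(z),
\end{equation}
under the following assumptions.
\begin{enumerate}
\item[(i)] The undamaged coefficient $a_0\in C^\infty(\overline\Omega)$ is positive.
\item[(ii)] $\mu$ is a finite nonnegative Borel measure on $K$, and
$b\in C^\infty(\overline\Omega)$ is real.
\item[(iii)] The generalized rays of $\partial_t^2-\dv(a_0\nabla)$ have no contact
of infinite order with the boundary, and each of them meets $(0,T)\times\Gamma$ at
a nondiffractive point.
\end{enumerate}
Assumption (iii) is the geometric control condition of Bardos, Lebeau and Rauch
\cite{BLR}. We call
\[
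\beta=\mu(K)+\|b\|_{C^1(\overline\Omega)}
\]
the \emph{total degree} of the damage. For example, $b=0$ and
$\mu=\sum_jp_j\delta_{z_j}$ give
\begin{equation}\label{prod}
a(x)=a_0(x)\prod_j|x-z_j|^{2p_j}\ \text{ near }K,\qquad \beta=\sum_jp_j .
\end{equation}
The points $z_j$ may be infinite in number, and even dense in a ball.

The controlled system is
\begin{equation}\label{sys}
\begin{gathered}
y_{tt}-\dv(a\nabla y)=0\ \text{ in }(0,T)\times\Omega,\qquad
y=f\,1_\Gamma\ \text{ on }(0,T)\times\partial\Omega,\\
y(0)=y_0,\quad y_t(0)=y_1,\qquad f\in L^2((0,T)\times\Gamma).
\end{gathered}
\end{equation}
The speed of propagation $\sqrt a$ is zero on the damage zone, and no control acts
near that zone.

For a string, degeneration at an end point was treated in \cite{ACL}, and
degeneration at an interior point by Kogut, Kupenko and Leugering \cite{KKL}. The
latter authors single out the multi-dimensional problem. They expect boundary
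controllability, for a suitable degree of degeneracy, when the damage zone does not
disconnect the domain.

The positive results known to us concern one degenerate point. Yang and Wu
\cite{YW} use an interior control whose support contains the point, and Yang and
Guo \cite{YG} obtain boundary controllability. The multipliers are centred at the
degenerate point, and the cases of two or more points and of countably many points
are left open in \cite[Section 7]{YW}. On the negative side, Yang, Gu and Zhou
\cite{YGZ} disprove exact controllability for $a=x_2^\alpha$, $0<\alpha<1$, on a
square with a degenerate edge. For an interior segment they find an obstruction to
classical multipliers, but draw no conclusion about controllability.

For nondegenerate coefficients, Burq, Dehman and Le Rousseau \cite{BDL1,BDL2}
proved that geometric control is stable under small Lipschitz perturbations, while
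H\"older coefficients can destroy observability \cite{MZ}. The perturbation
$\varphi$ in \eqref{weight} is in general not even bounded. The points in
\eqref{prod} are conic points of the metric $a^{-1}dx^2$. Baskin and Wunsch
\cite{BW} obtained nontrapping estimates for conic Laplacians with finitely many
such points, no three collinear and no two conjugate. We need no condition on the
number or the relative position of the points.

Our purpose is to show where the expectation of \cite{KKL} is right and where it
is wrong.
\begin{itemize}
\item Under (i)--(iii) there is $\varepsilon>0$, independent of $\mu$ and $b$, such
that \eqref{sys} is exactly controllable whenever $\beta\le\varepsilon$
(Theorem~\ref{main}). Neither $\Gamma$ nor $T$ has to be enlarged. Every compact
set of zero logarithmic capacity occurs in this way as the zero set of a continuous
weight (Corollary~\ref{polar}).
\item If a continuous weight vanishes on a piece of a smooth submanifold of
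dimension between $1$ and $n-1$, as a function of the distance to it, then null
controllability fails in every time, even from the whole boundary
(Theorem~\ref{neg} and Corollary~\ref{crack}). So a short straight crack is an
obstruction for every degree of degeneracy.
\end{itemize}
Some bound on the total degree is necessary (Example~\ref{ex}). Our $\varepsilon$
comes from a compactness argument, and we do not determine its best value. In
particular, we do not recover the known case of one point of large degree.

The main difficulty is that a radial multiplier centred at one damaged point
produces, at every other damaged point, an error of critical size. We estimate this
error with its sign, by a second radial multiplier, and show that the new errors
are of the same kind. This gives a closed system of inequalities. It shows that the
balance laws of energy and momentum are those of the undamaged medium up to
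$O(\beta)$. A Leibniz rule then turns these two laws into propagation along rays.
We never commute a pseudodifferential operator with the damaged wave operator.

Two of our three multipliers, and the scale-invariant norm used with them, go back
to Morawetz \cite{Mor} and Perthame and Vega \cite{PV}. The final argument by
contradiction follows \cite{BG,BDL1}, and approximation by nondegenerate weights is
also used in \cite{YG}.

Section~\ref{S2} collects properties of the weights. Section~\ref{S3} treats
well-posedness and approximation. The multiplier estimates are proved in
Section~\ref{S4} and the observability inequality in Section~\ref{S5}.
Section~\ref{S6} contains the results on controllability and on its failure.

\section{Preliminaries}\label{S2}

We call a weight $a\ge0$ \emph{admissible} if it is bounded and measurable, it is
smooth and positive near $\partial\Omega$, and $1/a$ is locally integrable outside
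a closed null set. The form
$\mathfrak a(u,v)=\int_\Omega a\nabla u\cdot\nabla\bar v$ is then closable on
$C_c^\infty(\Omega)$. Let $V$ be the domain of its closure, with norm
$\|u\|_a^2=\|u\|_{L^2}^2+\mathfrak a(u,u)$. Let $V'$ be the dual with pivot
$L^2(\Omega)$, and let $A=-\dv(a\nabla)$ be the associated self-adjoint operator.

For the weights \eqref{weight} we write $c=\sqrt a$ and $c_0=\sqrt{a_0}$. Constants
$C$ may depend on $\Omega,a_0,K,\zeta$ and on fixed test functions, but never on
$\mu$ or $b$. We assume $\beta\le1/2$, and we decrease this bound finitely many
times. Since $\zeta=1$ near $K$,
\begin{equation}\label{basic}
\|\varphi-w\|_{C^1(\overline\Omega)}\le C\beta,\qquad c\le C,\qquad
|\nabla\log c(x)|\le C+\int\frac{d\mu(z)}{|x-z|}.
\end{equation}
The size of $c$ at scale $R>0$ around $z\in K$ is measured by
\[
\bar c_R(z)=\exp\int\log(R+|z-z'|)\,d\mu(z').
\]

\begin{proposition}\label{P}
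The weights \eqref{weight} have the following properties.
\begin{enumerate}
\item[\rm(a)] $c\le C\bar c_R(z)$ on $\Omega\cap B(z,R)$, and
$\bar c_R\le\bar c_{R'}\le(R'/R)^\beta\bar c_R$ for $R\le R'$.
\item[\rm(b)] If $\tau>0$ and $\tau\beta\le1$, then
$\int_{\Omega\cap B(z,R)}(\bar c_R(z)/c)^\tau\le C_\tau R^n$.
\item[\rm(c)] If $\beta<\delta\le1$, then
$|e^{\pm\varphi(x)}-1|\le C_\delta\big(\beta+\int|x-z|^{-\delta}d\mu(z)\big)$. In
particular, $c^{\pm1}\to c_0^{\pm1}$ in every $L^\tau(\Omega)$, $\tau<\infty$, as
$\beta\to0$.
\item[\rm(d)] For real $\sigma$ with $|\sigma|\beta\le1/2$, the weights
$e^{2\sigma w}$ belong to the Muckenhoupt class $A_2(\R^n)$ with a uniform constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from \eqref{basic} and the triangle inequality. For the rest we
may assume $\mu\ne0$. Put $\mu_1=\mu/\mu(K)$. If $|x-z|\le R$, then
$R+|z-z'|\le 2R+|x-z'|$, so Jensen's inequality gives
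\[
(\bar c_R(z)/c(x))^\tau\le C_\tau\int\Big(1+\frac{2R}{|x-z'|}\Big)d\mu_1(z').
\]
Integration in $x$ proves (b). With $L=\log^+(1/|x-z|)$ we have
$|\varphi|\le C\beta+\int L\,d\mu$. Jensen's inequality and convexity give
$\exp(\int L\,d\mu)-1\le\delta^{-1}\int(e^{\delta L}-1)\,d\mu$, which proves (c).
Finally, $e^{2\sigma w}$ is the geometric mean, with respect to $\mu_1$, of the
weights $|x-z|^{2\sigma\mu(K)}$. These are uniformly in $A_2$, because their
exponents lie in $[-1,1]$ and $n\ge2$. H\"older's inequality gives (d).
\end{proof}

Throughout the paper we fix an exponent
\[
\frac{2n}{n+1}<s<2,\qquad\text{so that}\qquad s^*=\frac{ns}{n-s}>\frac{2n}{n-1}.
\]
For small $\beta$, Proposition~\ref{P}(c) shows that $a$ is admissible. With the
inequalities of Sobolev and H\"older it also gives the Friedrichs inequality
\begin{equation}\label{fried}
\|u\|_{L^2}\le C\|\nabla u\|_{L^s}\le C\|c\nabla u\|_{L^2},\qquad u\in V.
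\end{equation}

\section{On Well-Posedness and Approximation}\label{S3}

Let $a$ be admissible. For data in $V\times L^2(\Omega)$, the equation
$u_{tt}+Au=0$ has a unique solution, whose energy
$E(u)=\int_\Omega(|u_t|^2+a|\nabla u|^2)$ is constant. If $\eta$ is a cut-off equal
to $1$ near $\partial\Omega$ and supported in a thin collar, then $\eta u$ solves a
nondegenerate Dirichlet problem with a source in $L^2$. By hidden regularity
\cite{Lions}, the normal derivative
$\partial_{\mathbf n}u\in L^2((0,T)\times\partial\Omega)$ is a bounded linear
function of the data and the source of $\eta u$.

Transposition therefore gives, for $(y_0,y_1)\in L^2(\Omega)\times V'$, a unique
solution $y\in C([0,T];L^2)\cap C^1([0,T];V')$ of \eqref{sys}. It depends
continuously on $(y_0,y_1,f)$ and satisfies
\begin{equation}\label{transp}
\frac{d^2}{dt^2}(y,\psi)+(y,A\psi)=-\int_\Gamma af\,\partial_{\mathbf n}\psi,
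\qquad\psi\in D(A).
\end{equation}
By the Hilbert uniqueness method \cite{Lions}, when \eqref{fried} holds, exact
controllability in $L^2(\Omega)\times V'$ is equivalent to the inequality
\begin{equation}\label{obs}
E(u)\le C_T\int_0^T\!\!\int_\Gamma|\partial_{\mathbf n}u|^2
\end{equation}
for all solutions $u$ of finite energy.

We call the weight \eqref{weight} \emph{regular} if $\mu$ has a smooth density.
Such a weight is smooth and positive. Let $\mu_j$ be the mollification of $\mu$ by
a radial nonnegative kernel at scale $1/j$, and let $a_j=c_j^2$ be the
corresponding weights. For large $j$ the measures $\mu_j$ are carried by a fixed
compact neighbourhood of $K$ near which $\zeta=1$.

\begin{lemma}\label{approx}
If \eqref{obs} holds for all $a_j$ with one constant $C_T$, then it holds for $a$.
\end{lemma}

\begin{proof}
Since $w$ is subharmonic, $a_j$ decreases to $a$. Hence $A_j\to A$ in the strong
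resolvent sense \cite[Theorem VIII.3.11]{Kato}. Take data in
$C_c^\infty(\Omega)^2$. The solutions $u_j$ converge to $u$ in
$L^2((0,T)\times\Omega)$, and $E(u_j)\to E(u)$. As $c_j^{-1}\to c^{-1}$ in $L^2$,
the bounded sequence $(\partial_tu_j,c_j\nabla u_j)$ converges weakly to
$(u_t,c\nabla u)$ in $L^2((0,T)\times\Omega)$. The norms converge, so the
convergence is strong. Near $\partial\Omega$ we have $a_j=a_0$, and hidden
regularity gives $\partial_{\mathbf n}u_j\to\partial_{\mathbf n}u$ in $L^2$. Thus
\eqref{obs} holds for a dense set of data, and hence for all data.
\end{proof}

It is therefore enough to prove uniform estimates for regular weights, after
enlarging $K$ slightly. \emph{Until the end of Section~\ref{S5} we work with regular
weights.} We use the variable $Z=(u_t,c\nabla u)$. Let
$\mathcal H=L^2(\Omega;\mathbb C^{1+n})$, and let $\Pi=\operatorname{diag}(I,\Pi')$
be the orthogonal projection onto $\mathcal H_a=L^2(\Omega)\times c\nabla H_0^1(\Omega)$.
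The wave equation becomes $Z_t=\cA Z$, where
\[
\cA(v,P)=(\dv(cP),\,c\nabla v),\qquad D(\cA)=H_0^1\times c\nabla(H^2\cap H_0^1).
\]
The operator $\cA$ is skew-adjoint in $\mathcal H_a$ and has a compact inverse. Its
smooth elements form a core. The subscript $0$ refers to the weight $a_0$.

\begin{lemma}\label{proj}
As $\beta\to0$, we have $\Pi\to\Pi_0$ and $\cA^{-1}\Pi\to\cA_0^{-1}\Pi_0$ in the
operator norm of $\mathcal H$.
\end{lemma}

\begin{proof}
We use the complex-variable device of Coifman, Rochberg and Weiss \cite{CRW}. In
the interior, $\Pi_0'=-c_0\nabla A_0^{-1}\dv(c_0\,\cdot)$ is a pseudodifferential
operator of order $0$. By elliptic regularity, its kernel is bounded when the two
variables are separated and one of them stays in a compact subset of $\Omega$.

Let $\sigma\in\mathbb C$ with $|\sigma|\beta\le1/2$. The weight
$|e^{2\sigma\varphi}|$ equals $1$ outside $\operatorname{supp}\zeta$. It and its
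reciprocal are bounded in $L^1(\Omega)$, and it is uniformly comparable on $\Omega$
to an $A_2$ weight of Proposition~\ref{P}(d). The weighted Calder\'on--Zygmund
theorem \cite[Chapter V]{Stein} shows that the entire function
$G(\sigma)=e^{\sigma\varphi}\Pi_0'e^{-\sigma\varphi}$ has norm at most $C$ in this
disc. By Schwarz's lemma, $\|G(1)-\Pi_0'\|\le C\beta$. Now $G(1)$ is a projection
with the same range as $\Pi'$. Hence both $(I-\Pi_0')\Pi'$ and $(I-\Pi')\Pi_0'$ have
norm at most $C\beta$, and $\|\Pi-\Pi_0\|\le C\beta$.

Next, $\cA^{-1}\Pi(v,P)=(\mathcal IP,-\mathcal I^*v)$, where
$\mathcal I=\Delta_D^{-1}\dv(c^{-1}\Pi'\,\cdot)$ and $\Delta_D$ is the Dirichlet
Laplacian. By duality and Sobolev's inequality, $\Delta_D^{-1}\dv$ maps $L^s$
boundedly to $L^2$. By Proposition~\ref{P}(c), $c^{-1}\to c_0^{-1}$ in norm as
operators from $L^2$ to $L^s$. So $\mathcal I\to\mathcal I_0$ in norm.
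\end{proof}

\section{On Multiplier Estimates near the Damage Zone}\label{S4}

Let $Z=(v,P)\in D(\cA)$ be smooth and let $\lambda\in\R$. We put
\begin{gather*}
F=(F_v,F_P)=(i\lambda-\cA)Z,\qquad N=N_\lambda(Z)=\|Z\|^2+\|F\|^2,\\
m=c|Z|^2,\qquad \Lambda=c(|v|^2-|P|^2).
\end{gather*}
We extend $m$ and $\Lambda$ by zero outside $\Omega$. Note that $\int m\le CN$. For
real vector fields $Y$ and $g$ we define the symmetric matrix
$Q_Y(v,P)=-(Y\cdot P,\,vY)$, we write $DY[P]=\re\sum\partial_iY_j\,P_i\bar P_j$, and
we set
\begin{align*}
\mathcal R(Y)&=\int\Big(c\,DY[P]+\tfrac12\Lambda\dv Y\Big),\\
\mathcal F(Y,g)&=\int\Big(c\re\big[(Y\cdot P)(g\cdot\bar P)\big]
-c\,(Y\cdot g)|P|^2+\tfrac12(Y\cdot g)\Lambda\Big).
\end{align*}

We shall use two identities. They hold for real $Y$ and $\phi$ in
$W^{1,1}\cap L^\infty$ with compact support in $\Omega$. Write $P=c\nabla u$ and
$X=cY$. Integration by parts gives the Rellich identity
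\begin{equation}\label{rellich}
\begin{split}
\re\langle Q_Y\cA Z,Z\rangle
&=\int\Big(a\,DX[\nabla u]-\tfrac12\dv(aX)|\nabla u|^2+\tfrac12|v|^2\dv X\Big)\\
&=\mathcal R(Y)+\mathcal F(Y,\nabla\log c).
\end{split}
\end{equation}
Its left side equals $-\re\langle Q_YF,Z\rangle$, so it is at most
$\|Y\|_\infty N$ in absolute value. Next, multiply $i\lambda v=\dv(cP)+F_v$ by
$c\phi\bar v$ and use $c\nabla v=i\lambda P-F_P$. This gives
\[
i\lambda\int\phi\Lambda=-\int c\,\bar v\,P\cdot\nabla(c\phi)
+\int c\phi\,(\bar vF_v+P\cdot\bar F_P).
\]
For $\lambda\ne0$ and $h=c/|\lambda|$ it follows that
\begin{equation}\label{equi}
\Big|\int\phi\Lambda\Big|\le\int hm\,\big(|\nabla\phi|+|\phi||\nabla\log c|\big)
+\int h|\phi||Z||F|.
\end{equation}

For a centre $z\in K$ we write $r=|x-z|$, $e=(x-z)/r$ and
$P^\perp=P-(e\cdot P)e$. The \emph{local wavelength} $\ell=\ell(z)$ is the solution
of $\bar c_\ell(z)=|\lambda|\ell$. By Proposition~\ref{P}(a) it exists, it is
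unique, and
\begin{equation}\label{h}
h(x)\le C\sqrt{\ell(\ell+r)},\qquad x\in\Omega.
\end{equation}
The symbols $r',e',\ell'$ refer to a second centre $z'\in K$.

Fix $d_0\in(0,1]$ with $4d_0<\operatorname{dist}(K,\partial\Omega)$. Fix a smooth
function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on
$[1,\infty)$. A number $\kappa\ge1$ will be chosen later; only the constants written
$C_\kappa$ depend on it. Since $\ell\to0$ uniformly as $|\lambda|\to\infty$, there
is $\lambda_0(\kappa)\ge1$ such that $\kappa\ell\le d_0/2$ for
$|\lambda|\ge\lambda_0$. In the next three lemmas we assume $|\lambda|\ge\lambda_0$.

We shall estimate the following four quantities together:
\begin{align*}
M&=\sup_{z\in K,\ R>0}\frac1R\int_{B(z,R)}m,&
S&=\sup_{z\in K}\int\frac mr\Big(\frac{\ell}{\ell+r}\Big)^{1/2},\\
\Theta&=\sup_{z\in K}\int\frac cr|P^\perp|^2,&
D&=\sup\Big|\int\chi\Big(\frac rd\Big)\frac cr
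\re\big[(\alpha\cdot P^\perp)(e\cdot\bar P)\big]\Big|.
\end{align*}
The last supremum is over $z\in K$, $0<d\le d_0$ and $\alpha\in\R^n$ with
$|\alpha|\le1$. All four are finite because $Z$ is smooth. We put
$\Xi=M+S+\Theta+D+N$, and we denote by $M_\kappa$ the supremum defining $M$
restricted to $R\ge\kappa\ell(z)$.

Below the wavelength the equation is elliptic, and this gives the first estimate.

\begin{lemma}\label{small}
$M+S\le C_\kappa(M_\kappa+N)$.
\end{lemma}

\begin{proof}
Let $z\in K$, $\rho=\kappa\ell$ and $\bar c=\bar c_{2\rho}(z)$. Rescale
$B(z,2\rho)$ to $B_2=B(0,2)$, and put $\gamma=c/\bar c$,
$\tilde\lambda=\lambda\rho/\bar c$, $\tilde F=\rho F/\bar c$ and $G=P/\gamma$. Then
$\gamma\le C$ and $\rho/\bar c\le|\tilde\lambda|\le\kappa$. In the new variables,
\begin{gather*}
\operatorname{curl}G=0,\qquad
\dv G=\gamma^{-2}(i\tilde\lambda v-\tilde F_v)-2\nabla\log\gamma\cdot G,\\
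\nabla v=\gamma^{-1}(i\tilde\lambda P-\tilde F_P).
\end{gather*}
Let $I=\|\gamma^{1/2}Z\|_{L^2(B_2)}+\|\tilde F\|_{L^2(B_2)}$. By
Proposition~\ref{P}(b) and H\"older's inequality, $\gamma^{-2}Z$ and
$\gamma^{-2}\tilde F$ have norm at most $CI$ in $L^s(B_2)$. Hence
$\|v\|_{W^{1,s}(B_2)}\le C_\kappa I$.

Take $\eta\in C_c^\infty(B_2)$ with $\eta=1$ on $B_1$. Since $s<n$, Hardy's
inequality bounds $\||x-x_0|^{-1}\eta G\|_{L^s}$ by $C\|\nabla(\eta G)\|_{L^s}$ for
every $x_0\in\R^n$. The $L^s$ estimate for the div--curl system and \eqref{basic}
now give
\[
\|\nabla(\eta G)\|_{L^s}\le C\beta\|\nabla(\eta G)\|_{L^s}+C_\kappa I.
\]
For small $\beta$ the first term on the right is absorbed, and so
$\|Z\|_{L^{s^*}(B_1)}\le C_\kappa I$. As $s^*>2n/(n-1)$, H\"older's inequality gives
$\int_{B_1}\gamma|Z|^2/|x|\le C_\kappa I^2$. In the original variables,
\[
\int_{B(z,\rho)}\frac mr\le C_\kappa\Big(\frac1\rho\int_{B(z,2\rho)}m
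+\frac\rho{\bar c}\|F\|^2\Big)\le C_\kappa(M_\kappa+N).
\]
This bounds $R^{-1}\int_{B(z,R)}m$ for $R\le\rho$, and hence $M$. It also bounds the
part $r<\ell$ of the integral defining $S$. The remaining part is at most $CM$, by
summation over dyadic shells.
\end{proof}

\begin{lemma}\label{lagr}
For $z,z'\in K$,
\begin{equation}\label{two}
\int\frac{hm}{(\ell+r)\,r'}\le CS.
\end{equation}
Moreover, suppose that $\phi$ has compact support in $\Omega$, is smooth off
$\{z,z'\}$, and satisfies $|\phi|\le r^{-1}$ and
$|\nabla\phi|\le r^{-2}+(rr')^{-1}$. Then $|\int\phi\Lambda|\le C(S+N)$.
\end{lemma}

\begin{proof}
Where $r\le r'$, \eqref{h} bounds the integrand in \eqref{two} by a constant times
the integrand of $S$ with centre $z$. Where $r'<r$, we use \eqref{h} at both centres:
\[
\frac h{\ell+r}\le C\min\Big\{1,\frac h{r'}\Big\}
\le C\Big(\frac{\ell'}{\ell'+r'}\Big)^{1/2}.
\]
This gives the integrand of $S$ with centre $z'$, and \eqref{two} follows.

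The contribution of $\chi(r/\ell)\phi$ to $\int\phi\Lambda$ is at most
$\int_{r<\ell}m/r\le CS$. To $(1-\chi(r/\ell))\phi$ we apply \eqref{equi}. On its
support $r$ is comparable to $\ell+r$, and $h\le Cr$. By \eqref{basic}, every
resulting term is bounded by $CN$, by a multiple of an integral \eqref{two}, or by a
multiple of the integral of \eqref{two} against $d\mu(z')$.
\end{proof}

We call $Y$ a \emph{radial multiplier} with centre $z'\in K$ if $Y=\psi e'$, where
$\psi$ is smooth off $z'$, vanishes for $r'\ge d_0$, and satisfies
$|\psi|+r'|\nabla\psi|\le C$. The function $\psi$ may depend on the angle. The next
lemma bounds the effect of a damaged point $z$ on a multiplier centred elsewhere.

\begin{lemma}\label{force}
Let $Y$ be a radial multiplier, or a fixed field in $C_c^\infty(\Omega;\R^n)$. Then
$|\mathcal F(Y,\nabla w)|\le C\beta\,\Xi$.
\end{lemma}

\begin{proof}
Since $\nabla w=\int r^{-1}e\,d\mu(z)$, it suffices to prove
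$|\mathcal F(Y,e/r)|\le C\,\Xi$ for each $z\in K$. We have
\[
\mathcal F(Y,e/r)=\int\frac cr\re\big[(Y\cdot P^\perp)(e\cdot\bar P)\big]
-\int\frac cr(Y\cdot e)|P^\perp|^2+\frac12\int\frac{Y\cdot e}{r}\,\Lambda .
\]
The second term is at most $C\Theta$. The third is at most $C(S+N)$ by
Lemma~\ref{lagr}.

Consider the first term for $Y=\psi e'$. It vanishes if $z=z'$. Otherwise put
$d=\min\{|z-z'|/2,d_0\}$, which is comparable to $|z-z'|$. Then
\[
|Y(x)-Y(z)|\le Cr/d\quad(r\le d),\qquad
|Y\cdot P^\perp|\le C|e'-e||P|\le C(d/r)|P| .
\]
Replace $Y$ by $\chi(r/d)Y(z)$. The resulting integral is at most $CD$, and the
error is at most
\[
C\int\frac mr\min\Big\{\frac rd,\frac dr\Big\}\le CM,
\]
again by dyadic summation. For a fixed smooth $Y$ we make the same replacement with
$d=d_0$. The error is then at most $C\int m\le CN$.
\end{proof}

We can now compare the balance laws of the damaged and the undamaged media. Put
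$g_0=\nabla\log c_0$ and
\[
\Psi_Y[P]=DY[P]+\re\big[(Y\cdot P)(g_0\cdot\bar P)\big]-(Y\cdot g_0)|P|^2 .
\]
For real $\phi,Y\in C_c^\infty(\Omega)$ we associate a symmetric matrix $B(x)$ with
each of the matrices $Q=\phi I$ and $Q=Q_Y$. In the first case
$B=Q_{c_0\nabla\phi}$. In the second case $B$ is defined by
\begin{equation}\label{B}
BZ\cdot\bar Z=2c_0\Psi_Y[P]+\dv(c_0Y)\,(|v|^2-|P|^2).
\end{equation}
In both cases $B$ is independent of $\mu$ and $b$.

\begin{theorem}\label{key}
There is $\beta_0>0$, depending only on $\Omega,a_0,K,\zeta$, with the following
property. For every regular weight with $\beta\le\beta_0$, every such pair $(Q,B)$,
every $\lambda\in\R$ and all $Z,W\in D(\cA)$,
\begin{equation}\label{keyest}
\big|\langle Q\cA Z,W\rangle+\langle QZ,\cA W\rangle-\langle BZ,W\rangle\big|
\le C_Q\,\beta\,N_\lambda(Z)^{1/2}N_\lambda(W)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
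We first show that $\Xi\le CN$ for smooth $Z$ and $|\lambda|\ge\lambda_0$. By
\eqref{rellich}, \eqref{basic} and Lemma~\ref{force}, every radial multiplier
satisfies
\begin{equation}\label{R}
|\mathcal R(Y)|\le CN+C\beta\,\Xi .
\end{equation}
We make three choices of $Y$, all centred at an arbitrary $z\in K$.

\emph{First choice.} For $Y=\chi(r/d_0)e$ we have
$DY[P]=\chi(r/d_0)|P^\perp|^2/r+O(|P|^2)$, and Lemma~\ref{lagr} applies to $\dv Y$.
Hence
\begin{equation}\label{e1}
\Theta\le C(S+N)+C\beta\,\Xi .
\end{equation}

\emph{Second choice.} For $Y=\chi(r/d)(\alpha\cdot e)e$ we have
\[
DY[P]=\frac{\chi(r/d)}r\Big(\re\big[(\alpha\cdot P^\perp)(e\cdot\bar P)\big]
+(\alpha\cdot e)|P^\perp|^2\Big)+\frac{\chi'(r/d)}d(\alpha\cdot e)|e\cdot P|^2 .
\]
Lemma~\ref{lagr} again applies to $\dv Y$, uniformly in $d$ and $\alpha$. Hence
\begin{equation}\label{e2}
D\le C(\Theta+M+S+N)+C\beta\,\Xi .
\end{equation}

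\emph{Third choice.} Let $\kappa\ell\le R\le d_0/2$ and $\varrho=(R^2+r^2)^{1/2}$.
Take $Y=\chi(r/d_0)(x-z)/\varrho$, and put $\phi_0=\chi(r/d_0)R^2/\varrho^3$. Then
$DY[P]\ge(\phi_0-C)|P|^2$. Since $2c|P|^2=m-\Lambda$,
\[
\int\phi_0m\le2\mathcal R(Y)+\Big|\int\phi\Lambda\Big|+CN,
\qquad \phi=\dv Y-\phi_0 .
\]
Here $|\phi|\le C/\varrho$ and $|\nabla\phi|\le C/\varrho^2$. Also
$\ell+r\le2\varrho$, so $h\le C\sqrt{\ell\varrho}$. From \eqref{equi}, \eqref{basic}
and \eqref{two},
\[
\Big|\int\phi\Lambda\Big|\le C\ell^{1/2}\int\frac m{\varrho^{3/2}}+C\beta S+CN
\le C\kappa^{-1/2}M_\kappa+C\beta S+CN .
\]
The last step uses only the balls $B(z,2^jR)$, $j\ge0$. On $B(z,R)$ we have
$\phi_0\ge1/(3R)$. Radii $R>d_0/2$ contribute at most $CN$ to $M_\kappa$. Therefore
\begin{equation}\label{e3}
M_\kappa\le C\kappa^{-1/2}M_\kappa+C\beta\,\Xi+CN,
\end{equation}
with $C$ independent of $\kappa$.

Fix $\kappa$ so that the first term on the right of \eqref{e3} can be absorbed.
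Lemma~\ref{small}, \eqref{e1} and \eqref{e2} then give
$\Xi\le C_\kappa(\beta\,\Xi+N)$. If $\beta_0$ is small, we conclude that
$\Xi\le CN$.

We turn to \eqref{keyest}. By polarization and density we may take $W=Z$ smooth. We
may also assume $|\lambda|\ge\lambda_0$, since otherwise
$N_{\lambda_0}\le CN_\lambda$. Proposition~\ref{P}(c) with $\delta=1/2$ and the bound
$M\le CN$ give
\begin{equation}\label{cc0}
\int|c-c_0||Z|^2=\int|1-e^{-\varphi}|\,m\le C\beta N .
\end{equation}
For $Q=\phi I$, integration by parts gives
$2\re\langle Q\cA Z,Z\rangle=\langle Q_{c\nabla\phi}Z,Z\rangle$, and \eqref{cc0}
finishes the proof. For $Q=Q_Y$ we insert $\nabla\log c=g_0+\nabla w+O(\beta)$ in
\eqref{rellich}. By Lemma~\ref{force},
\[
2\re\langle Q_Y\cA Z,Z\rangle=2\mathcal R(Y)+2\mathcal F(Y,g_0)+O(\beta N).
\]
By \eqref{cc0} we may replace $c$ by $c_0$ on the right. This produces
$\langle BZ,Z\rangle$.
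\end{proof}

\section{On Boundary Observability}\label{S5}

Let $a_k$, $k\ge1$, be regular weights with $\beta_k\to0$. We show that in the limit
their waves follow the rays of $a_0$. In the interior these rays are the integral
curves on $\Omega\times\mathbb S^{n-1}$ of
\[
\mathcal X=c_0\,\omega\cdot\nabla_x
-\big(\nabla c_0-(\omega\cdot\nabla c_0)\omega\big)\cdot\nabla_\omega .
\]

Let $\mathcal P$ be the algebra of functions $q(x,\omega)$ that are polynomial in
$\omega$, with real coefficients in $C_c^\infty(\Omega)$. It is generated by the
functions $\phi(x)$ and $Y(x)\cdot\omega$. Let $E_\omega$ be the orthogonal
projection of $\mathbb C^{1+n}$ onto the line spanned by $(1,-\omega)$. For
$q\in\mathcal P$, let $\Op(q)$ be a pseudodifferential operator of order $0$, with
kernel compactly supported in $\Omega\times\Omega$ and principal symbol
\[
q(x,\hat\xi)E_{\hat\xi}+q(x,-\hat\xi)E_{-\hat\xi},\qquad\hat\xi=\xi/|\xi| .
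\]
Put $\cJ(v,P)=(v,-P)$ and $\check q(x,\omega)=q(x,-\omega)$. We have
$E_\omega E_{-\omega}=0$ and $\cJ E_\omega=E_{-\omega}\cJ$, and the symbol of $\Pi_0$
is $E_{\hat\xi}+E_{-\hat\xi}$. Hence, modulo compact operators on $\mathcal H$,
\begin{equation}\label{alg}
\begin{gathered}
\Op(q_1)\Op(q_2)\equiv\Op(q_1q_2),\qquad \cJ\Op(q)\equiv\Op(\check q)\cJ,\\
\Op(q)^*\equiv\Op(q)\equiv\Pi_0\Op(q).
\end{gathered}
\end{equation}
Let the generator $q=\phi$ correspond to $Q=\phi I$, and $q=Y\cdot\omega$ to
$Q=Q_Y$. Then, for some $\tilde q\in\mathcal P$,
\begin{equation}\label{gen}
\Pi_0Q\Pi_0\equiv\Op(q),\qquad
\Pi_0B\Pi_0\equiv\Op(\mathcal Xq)+\Op(\tilde q)\cJ .
\end{equation}
To see this, note that $E_\omega Q_YE_\omega=(Y\cdot\omega)E_\omega$ and
$E_{-\omega}Q_YE_\omega=0$. This gives the first relation, and the second for
$q=\phi$ with $\tilde q=0$. For $q=Y\cdot\omega$ we have
$\mathcal Xq=c_0\Psi_Y[\omega]$. Evaluating \eqref{B} for $P$ parallel to $\xi$ gives
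the second relation with $\tilde q=\dv(c_0Y)-\mathcal Xq$.

Let $\mathcal E$ be the space of bounded sequences $Z=(Z_k)$ in $L^2(\R;\mathcal H)$
such that $(I-\Pi_0)Z_k\to0$, and $\mathcal KZ_k\to0$ for every compact operator
$\mathcal K$ on $\mathcal H$. We identify sequences whose difference tends to zero.
The operators $\Op(q)$ and $\cJ$ act on $\mathcal E$, and there \eqref{alg} and
\eqref{gen} become equalities.

Let $L_k=\partial_t-\cA_k$ be the skew-adjoint operator on $L^2(\R;\mathcal H_{a_k})$
that becomes $i\lambda-\cA_k$ after Fourier transformation in $t$. Let $\mathcal G$
be the linear space of pairs $(Z,F)\in\mathcal E\times\mathcal E$ that have
representatives with $Z_k\in D(L_k)$ and $L_kZ_k=F_k$.

\begin{lemma}\label{leibniz}
{\rm(a)} For every $q\in\mathcal P$ there is $\tilde q\in\mathcal P$ such that, for
all $(Z,F)\in\mathcal G$,
\[
\big(\Op(q)Z,\ \Op(q)F+\Op(\mathcal Xq)Z+\Op(\tilde q)\cJ Z\big)\in\mathcal G .
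\]
{\rm(b)} If $(Z,F)$ and $(W,G)$ belong to $\mathcal G$, then
$\langle F_k,W_k\rangle+\langle Z_k,G_k\rangle\to0$ and
$\langle\cJ Z_k,W_k\rangle\to0$. The scalar products are those of
$L^2(\R;\mathcal H)$.
\end{lemma}

\begin{proof}
(a) First let $q$ be a generator. Apply \eqref{keyest} to the Fourier transforms of
$Z_k$ and of $W\in D(L_k)$, and integrate in $\lambda$. The terms containing
$i\lambda$ cancel, so
\[
\big|\langle QZ_k,L_kW\rangle+\langle QF_k+BZ_k,W\rangle\big|
\le C\beta_k\big(\|W\|^2+\|L_kW\|^2\big)^{1/2}.
\]
By Riesz's theorem, the expression inside the absolute value equals
$\langle R_k,L_kW\rangle+\langle R_k',W\rangle$, where
$R_k,R_k'\in L^2(\R;\mathcal H_{a_k})$ have norm $O(\beta_k)$. Since $L_k$ is
skew-adjoint, $\Pi_kQZ_k-R_k$ belongs to $D(L_k)$, and
\[
L_k(\Pi_kQZ_k-R_k)=\Pi_k(QF_k+BZ_k)-R_k' .
\]
Lemma~\ref{proj} and \eqref{gen} give the assertion for $q$.

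The assertion is linear in $q$. If it holds for $q_1$ and $q_2$, apply it first with
$q_2$ and then with $q_1$. By \eqref{alg} and the Leibniz rule for $\mathcal X$, we
obtain it for $q_1q_2$, with $\tilde q=q_1\tilde q_2+\tilde q_1\check q_2$. So it
holds on all of $\mathcal P$.

(b) The first limit expresses the skew-symmetry of $L_k$. For the second, note that
$\cJ\cA_k=-\cA_k\cJ$. Hence $L_k\cJ\cA_k^{-1}Z_k=\cJ(2Z_k+\cA_k^{-1}F_k)$, and so
\[
2\langle\cJ Z_k,W_k\rangle
=-\langle\cJ\cA_k^{-1}Z_k,G_k\rangle-\langle\cJ\cA_k^{-1}F_k,W_k\rangle .
\]
The right side tends to zero by Lemma~\ref{proj}, because $\cA_0^{-1}\Pi_0$ is
compact.
\end{proof}

Now let $Z_k(t)=e^{t\cA_k}Z_k(0)$ be bounded, and suppose that
$Z_k(t)\rightharpoonup0$ for every $t$. By \eqref{alg} and the usual construction of
defect measures \cite{Gerard}, there are a subsequence and a nonnegative Radon
measure $\nu$ on $\R\times\Omega\times\mathbb S^{n-1}$ such that
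\[
\int\theta(t)\,q\,d\nu=\lim_k\int\theta(t)\,\langle\Op(q)Z_k(t),Z_k(t)\rangle\,dt,
\qquad\theta\in C_c^\infty(\R),\ q\in\mathcal P .
\]
Its projection to $\R\times\Omega$ is the limit of $|Z_k|^2\,dt\,dx$.

\begin{proposition}\label{transport}
The measure $\nu$ is invariant under the local flow of $\partial_t+\mathcal X$,
including over the damage zone.
\end{proposition}

\begin{proof}
Take real $\theta,\theta_1\in C_c^\infty(\R)$ with $\theta_1=1$ near
$\operatorname{supp}\theta$. By dominated convergence and Lemma~\ref{proj}, the pairs
$(\theta Z,\theta'Z)$ and $(\theta_1Z,\theta_1'Z)$ belong to $\mathcal G$. Apply
Lemma~\ref{leibniz}(a) to the first pair. Then use the first limit in (b) for the
resulting pair and $(\theta_1Z,\theta_1'Z)$. We obtain
\[
\int(\theta'q+\theta\,\mathcal Xq)\,d\nu
=-\lim_k\langle\cJ\theta Z_k,\Op(\tilde q)\theta_1Z_k\rangle .
\]
By (a), $\Op(\tilde q)\theta_1Z$ is the first component of an element of
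$\mathcal G$. So the right side vanishes by the second limit in (b). The products
$\theta q$ span a dense subspace of $C_c^1$, and the invariance follows.
\end{proof}

Near the boundary $a_k=a_0$, and we use the classical theory \cite{BLR,BG,Burq,BL} in
the following form. Let $U$ be a neighbourhood of $\partial\Omega$ in
$\overline\Omega$. Let $u_k$ be real solutions of the undamaged Dirichlet problem in
$\R\times U$, of bounded energy and converging weakly to zero. Assume that the rays
have finite order of contact with the boundary. Then a subsequence has a microlocal
defect measure up to the boundary, whose support $\mathcal S_U$ has three properties.
\begin{enumerate}
\item[(P1)] If $\mathcal S_U$ is empty, then $u_k\to0$ in $H^1_{loc}(\R\times U)$, up
to the boundary.
\item[(P2)] $\mathcal S_U$ is invariant along generalized rays as long as they stay
in $U$.
\item[(P3)] If $\partial_{\mathbf n}u_k\to0$ in $L^2((0,T)\times\Gamma)$, then
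$\mathcal S_U$ contains no nondiffractive point over $(0,T)\times\Gamma$.
\end{enumerate}
These facts are usually stated for $U=\overline\Omega$. The local form follows by
finite speed of propagation: one cuts off the Cauchy data and works on short time
intervals.

\begin{theorem}\label{obsthm}
Assume {\rm(i)} and {\rm(iii)}. There are $\varepsilon>0$ and $C_T$, depending only on
$\Omega,a_0,\Gamma,T,K,\zeta$, such that \eqref{obs} holds for every weight
\eqref{weight}, regular or not, that satisfies {\rm(ii)} and $\beta\le\varepsilon$.
\end{theorem}

\begin{proof}
Suppose not. By Lemma~\ref{approx} there are regular weights $a_k$ with
$\beta_k\to0$, and real solutions $u_k$, such that $E(u_k)=1$ and
$\partial_{\mathbf n}u_k\to0$ in $L^2((0,T)\times\Gamma)$. Put
$Z_k=(\partial_tu_k,c_k\nabla u_k)$.

By \eqref{fried}, $u_k$ is bounded in $L^\infty(\R;W_0^{1,s})$. Moreover,
$\partial_tu_k$ is bounded in $L^\infty(\R;L^2)$ and $\partial_t^2u_k$ in
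$L^\infty(\R;H^{-1})$. Along a subsequence, $u_k(t)\to u(t)$ and
$\partial_tu_k(t)\rightharpoonup u_t(t)$ in $L^2$ for every $t$. Since
$c_k^{\pm1}\to c_0^{\pm1}$ in $L^2$, we have
$Z_k(t)\rightharpoonup(u_t,c_0\nabla u)(t)$, and $u$ is a finite-energy solution of
the undamaged Dirichlet problem. Hidden regularity gives
$\partial_{\mathbf n}u_k\rightharpoonup\partial_{\mathbf n}u$. Hence
$\partial_{\mathbf n}u=0$ on $(0,T)\times\Gamma$. Under (iii), inequality \eqref{obs}
holds for $a_0$ \cite{BLR}, so $u=0$.

We may therefore form the measure $\nu$, and the set $\mathcal S_U$ for
$U=\overline\Omega\setminus\operatorname{supp}\zeta$. Over the interior of $U$, the
space-time defect measure is carried by $\xi_0^2=a_0|\xi|^2$, where $\xi_0$ is dual
to $t$. In particular $\xi\ne0$ on its support. The sequence $Z_k$ is polarized there
along $(1,-\omega)$, with $\omega=-c_0\xi/\xi_0$. So, up to a positive factor, $\nu$
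is the image of that measure under $(\xi_0,\xi)\mapsto\omega$. The space-time measure
is even, because $u_k$ is real. Thus $\operatorname{supp}\nu$ and $\mathcal S_U$
describe the same rays where both are defined.

Together they form a closed set $\mathcal S$ in the phase space over
$\R\times\overline\Omega$. By Proposition~\ref{transport} and (P2), $\mathcal S$ is a
union of complete generalized rays of the undamaged medium. By (iii) and (P3) it is
empty. Then $\nu=0$ and (P1) give $Z_k\to0$ in $L^2((0,T)\times\Omega)$. This
contradicts $E(u_k)=1$.
\end{proof}

\section{On Boundary Exact Controllability and Its Failure}\label{S6}

Theorem~\ref{obsthm} and the duality recalled in Section~\ref{S3} give our main
result.

\begin{theorem}\label{main}
Assume {\rm(i)--(iii)} and $\beta\le\varepsilon$, with $\varepsilon$ as in
Theorem~\ref{obsthm}. For any two states in $L^2(\Omega)\times V'$ there is a control
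$f\in L^2((0,T)\times\Gamma)$ that steers \eqref{sys} from the first to the second in
time $T$. Its norm is at most a constant times the sum of the norms of the two
states, and the constant is independent of $\mu$ and $b$.
\end{theorem}

In particular, the weights \eqref{prod} are exactly controllable for any finite or
countable family of points of $K$ with $\sum_jp_j\le\varepsilon$.

A compact set $K\subset\R^n$ has \emph{zero logarithmic capacity} if
$\iint\log|x-z|^{-1}\,d\mu\,d\mu=\infty$ for every probability measure $\mu$ on $K$.
Countable compact sets and sufficiently thin Cantor sets have this property.

\begin{corollary}\label{polar}
Assume {\rm(i)} and {\rm(iii)}, and let $K\subset\Omega$ be a compact set of zero
logarithmic capacity. There is a weight
$a\in C(\overline\Omega)\cap C^\infty(\overline\Omega\setminus K)$ whose zero set is
exactly $K$, which equals $a_0$ outside a prescribed neighbourhood of $K$, and for
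which \eqref{sys} is exactly controllable in time $T$.
\end{corollary}

\begin{proof}
By Evans' theorem \cite{Evans} there is a finite measure on $K$ with $w=-\infty$ on
$K$. We recall the argument, which works in any dimension. The case of finite $K$ is
clear. Otherwise choose $j+1$ points of $K$ that minimize the mean $I_j$ of
$\log|x-z|^{-1}$ over distinct pairs. Then $I_j\to\infty$, since otherwise a weak
limit of the empirical measures would have finite energy. Remove the point whose mean
interaction with the others is largest. By minimality, the empirical measure of the
remaining points has $w\le-I_j$ on $K$. A suitable convergent series of these
measures has $w=-\infty$ on $K$.

Normalize this measure to have mass $\varepsilon$, and take $b=0$. The weight
\eqref{weight} is smooth and positive off $K$. It is upper semicontinuous and
vanishes on $K$, so it is continuous. Theorem~\ref{main} applies.
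\end{proof}

\begin{example}\label{ex}\rm
The sum of the degrees cannot be replaced by their maximum. Let $a_0=1$,
$\Omega=B(0,3)$, $\Gamma=\partial\Omega$ and $b=0$, and let $\zeta=1$ on $B(0,2)$.
Then (iii) holds for $T>6$. Take finitely many points $z_j$ with $|z_j|\le\delta$ in
a plane through the origin, identified with $\mathbb C$. Take any $p_j>0$ with
$\sum p_j=1$. By symmetry, the plane is totally geodesic for $a^{-1}dx^2$ in
$B(0,2)$. Near its unit circle the metric is $|dG|^2$, where
\[
G'(z)=\prod_j(z-z_j)^{-p_j},\qquad G(z)=\log z+O(\delta).
\]
For small $\delta$ the curve $\re G=0$ is a closed geodesic in the region where $a$
is smooth and positive. Gaussian beams along it \cite{Ralston} rule out exact
controllability for every $T$. Yet each $p_j$ can be as small as we wish.
\end{example}

We turn to extended damage. The obstruction is the momentum of a wave along the
damage zone. It changes at a rate bounded by the energy. But where the speed of
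propagation vanishes, a wave of unit energy can carry arbitrarily large momentum.

\begin{theorem}\label{neg}
Let $a\in C(\overline\Omega)$ be admissible. Let $X\in C_c^\infty(\Omega;\R^n)$ be a
vector field whose flow $\Phi_\sigma$ satisfies
\begin{equation}\label{flow}
|a\circ\Phi_\sigma-a|\le C|\sigma|\,a,\qquad|\sigma|\le1 .
\end{equation}
If $X(x_0)\ne0$ at a point $x_0$ with $a(x_0)=0$, then \eqref{sys} is not null
controllable in $L^2(\Omega)\times V'$ for any $T$, even when
$\Gamma=\partial\Omega$.
\end{theorem}

\begin{proof}
In this proof constants depend on $a$, $X$ and $T$. Suppose that the system is null
controllable. By the closed graph theorem, the control can be chosen with norm at most
$C$ times that of the data. Take real $u_0,u_1\in C_c^\infty(\Omega)$, and put
$E_0=\|u_0\|_a^2+\|u_1\|_{L^2}^2$. Let $y$ be the solution with data $(u_1,-Au_0)$
that is driven to rest by such a control, and set $u=u_0+\int_0^ty$. Then
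$u_t(T)=0$ and $\|u\|_{L^2}^2+\|u_{tt}\|_{V'}^2\le CE_0$ on $[0,T]$. By
\eqref{transp}, $\langle u_{tt},\psi\rangle=-(u,A\psi)$ for every $\psi\in D(A)$ that
vanishes near $\partial\Omega$.

Take $\eta\in C_c^\infty(\Omega)$ equal to $1$ outside a thin collar. We choose the
collar so that $a$ is smooth and positive in it and it stays away from
$\operatorname{supp}X$. The commutator $[A,\eta]$ is bounded from $V$ to $L^2$, and
\[
(\eta u,A\psi)=-\langle u_{tt},\eta\psi\rangle-(u,[A,\eta]\psi),\qquad\psi\in D(A).
\]
Hence $\eta u\in C([0,T];V)$ and $\|\eta u\|_a^2\le CE_0$. By density, the identity
extends to $\psi\in V$, with $\mathfrak a(\eta u,\psi)$ on the left. In particular,
$\langle u_{tt},\psi\rangle=-\mathfrak a(\eta u,\psi)$ when $\psi\in V$ is supported
in $\operatorname{supp}X$.

Consider the unitary group
$U_\sigma\psi=(\det D\Phi_\sigma)^{1/2}\psi\circ\Phi_\sigma$ on $L^2(\Omega)$. By
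\eqref{flow} and a change of variables, it acts boundedly on $V$, and for
$|\sigma|\le1$
\[
|\mathfrak a(U_\sigma\psi_1,U_\sigma\psi_2)-\mathfrak a(\psi_1,\psi_2)|
\le C|\sigma|\,\|\psi_1\|_a\|\psi_2\|_a .
\]
Put $S_\sigma=U_\sigma-U_{-\sigma}$. The choice $\psi_1=U_{-\sigma}\psi$,
$\psi_2=\psi$ gives $|\mathfrak a(\psi,S_\sigma\psi)|\le C|\sigma|\|\psi\|_a^2$. The
operator $S_\sigma$ is skew-symmetric on $L^2$, and $S_\sigma u=S_\sigma(\eta u)$ is
supported in $\operatorname{supp}X$. Therefore
\[
\Big|\frac d{dt}(u_t,S_\sigma u)\Big|
=|\mathfrak a(\eta u,S_\sigma(\eta u))|\le C|\sigma|E_0 .
\]
Integrate over $(0,T)$, divide by $|\sigma|$, and let $\sigma\to0$. We get
\[
\big|\big(u_1,\ X\cdot\nabla u_0+\tfrac12u_0\dv X\big)\big|
\le C\big(\|u_0\|_a^2+\|u_1\|_{L^2}^2\big).
\]
Since $u_1$ is arbitrary, $\|X\cdot\nabla u_0\|_{L^2}\le C\|u_0\|_a$. Take
$u_0=\phi(x)\cos(j\,\alpha\cdot x)$ with $|\alpha|=1$, and let $j\to\infty$. Then
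$\int(X\cdot\alpha)^2\phi^2\le C\int a\phi^2$ for all $\phi\in C_c^\infty(\Omega)$.
So $|X|^2\le Ca$ everywhere, which is false at $x_0$.
\end{proof}

\begin{corollary}\label{crack}
Let $a\in C(\overline\Omega)$ be admissible, and let $\Sigma$ be a smooth submanifold
of dimension between $1$ and $n-1$. Suppose that near some point
$x_0\in\Sigma\cap\Omega$
\[
a(x)=a_1(x)\,\vartheta(\operatorname{dist}(x,\Sigma)),
\]
where $a_1$ is positive and Lipschitz, and $\vartheta$ is continuous with
$\vartheta(0)=0$. Then \eqref{sys} is not null controllable for any $T$ and any
$\Gamma$.
\end{corollary}

\begin{proof}
Near $x_0$ choose normal coordinates $(x',x'')$ in which $\Sigma=\{x''=0\}$ and
$\operatorname{dist}(x,\Sigma)=|x''|$. Let $X=\phi\,\partial/\partial x_1'$, where
$\phi$ is a cut-off with $\phi(x_0)=1$. The flow of $X$ preserves $|x''|$, so
\eqref{flow} holds.
\end{proof}

\begin{example}\rm
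For powers of the distance to a smooth damage zone, the two results give a dichotomy.
Assume (i) and (iii). Let $\Sigma\subset\Omega$ be a finite disjoint union of compact
smooth submanifolds, with or without boundary, of dimension at most $n-1$. Let
$\rho\in C(\overline\Omega)$ be positive off $\Sigma$, equal to
$\operatorname{dist}(\cdot,\Sigma)$ near $\Sigma$, and equal to $1$ near
$\partial\Omega$. If $\Sigma$ is finite, assume also that $\rho$ is smooth off
$\Sigma$. Then \emph{the weight $a_0\rho^{2p}$ is exactly controllable for some $p>0$
if and only if $\Sigma$ is finite.}

Indeed, if $\Sigma$ is infinite, Corollary~\ref{crack} applies for every $p$. If
$\Sigma=\{z_j\}$ is finite, take $\zeta=1$ on the support of $\log\rho$, and put
\[
\mu=p\sum_j\delta_{z_j},\qquad b=p\Big(\log\rho-\sum_j\log|x-z_j|\Big).
\]
Then $\beta=O(p)$, and Theorem~\ref{main} applies for all small $p$. Within this
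class, the answer to the question of \cite{KKL} thus depends on the dimension of the
damage zone, and not on whether it disconnects the domain.
\end{example}

\end{document}
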